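\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rae}{\mathbb{R}_{\mathrm{an},\exp}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}

\title{Sharp thresholds for the tameness and the second-order regularity of multivariate monotonic regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We ask how much regularity beyond continuity the monotonic regression $f^*$ inherits from a function $f$ on a compact box in $\R^d$. The answer is governed by the number $k$ of coordinate directions in which monotonicity is imposed. If $k \le 2$ and if $f$ and the weight are real analytic, then $f^*$ is tame, that is, definable in the o-minimal structure $\Rae$. In particular, $f^*$ is analytic on each of finitely many cells that partition the box and, for constant weight, its gradient has bounded variation. For $k \ge 3$, tameness fails already for a cubic polynomial and constant weight. For merely smooth $f$ and constant weight, the threshold is lower by one. If $k=1$, then $\nabla f^*$ has bounded variation whenever $f \in C^r$ with $r>2$, and $f^* \in W^{s,1}$ whenever $f \in C^r$ with $1<s<r\le 2$. If $k \ge 2$, then there is an $f \in C^\infty$ for which $\nabla f^*$ has unbounded variation, and $f \in C^r$ with $r>1$ does not imply $f^* \in W^{s,1}$ for any $s > 2-1/r$.
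\end{abstract}

\section{Introduction}

A model $f$ fitted to data on a box $Q = [a_1,b_1] \times \dotsb \times [a_d,b_d]$ often violates monotonicity properties that the modelled quantity is known to have. Such knowledge is recorded in a signature $\sigma \in \{-1,0,1\}^d$. A function is $\sigma$-monotonic iff it increases in the directions with $\sigma_i=1$ and decreases in those with $\sigma_i=-1$, the remaining directions being free. The classical remedy~\cite{RoWrDy}, \cite{LiDu14} is to pass from $f$ to its monotonic regression
\begin{align*}
f^* = p_\sigma^w(f) := \operatorname*{argmin}_{g \ \sigma\text{-monotonic}} \int_Q |f-g|^2 \, w \d x
\end{align*}
with a positive weight $w$. We write $p_\sigma(f)$ in case $w \equiv 1$, and we denote by
\begin{align*}
k := \#\{i : \sigma_i \ne 0\}
\end{align*}
the number of monotonic directions.
\smallskip

It is known that $f^*$ is continuous if $f$ and $w$ are. This is due to Groeneboom and Jongbloed~\cite{GrJo10} for $d=1$ and to Schmid~\cite{Sc20} in general. Schmid ends his paper by observing that differentiability is not preserved, and the resulting kinks are named in~\cite{Ku20} as a practical drawback of the method. So one would like to know how bad the singularities of $f^*$ can be. For $d=1$ and $w\equiv 1$ this is easy to say, because $f^*$ is constant on certain intervals, the pools, and equals $f$ elsewhere. An analytic $f$ produces finitely many kinks, and $f \in C^2$ produces a derivative of bounded variation. In several variables, however, a pool running in one direction can end at a pool running in another, and singularities are handed on from pool to pool. We are not aware of a published result on second derivatives of $f^*$, or on the finiteness of its singular structure, in this situation.
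\smallskip

In this paper, we determine the signatures for which the two univariate facts survive. Call a function \emph{tame} iff it is definable in the o-minimal structure $\Rae$. A tame function on $Q$ is piecewise analytic: $Q$ splits into finitely many connected analytic submanifolds, on each of which the function is analytic. We prove the following in every dimension $d$.
\begin{itemize}
\item $p_\sigma(f)$ is tame for every real analytic $f$ if and only if $k \le 2$.
\item $\nabla p_\sigma(f)$ has bounded variation for every $f \in C^\infty(Q)$ if and only if $k \le 1$.
\end{itemize}
The material is arranged as follows.
\smallskip

Section~2 collects auxiliary facts. In Section~3, we treat $k=1$ and $w \equiv 1$ with any number of free directions. We show that the value of a univariate monotonic regression at a point is a difference of two convex functionals of the data. It follows that $\nabla f^*$ has bounded variation for $f \in C^r$ with $r>2$, and that $f^* \in W^{s,1}$ for $f\in C^r$ with $1<s<r \le 2$. For the projection onto the nonnegative functions, second-order estimates of this kind go back to Bourdaud and Meyer~\cite{BoMe91} and Savar\'e~\cite{Sa96}. That projection acts pointwise, whereas ours is nonlocal.
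\smallskip

In Section~4, we treat $k=2$. We prove that $p_\sigma^w(f)$ is tame whenever $f$ and $w$ are subanalytic and $C^1$, which covers analytic functions and $C^1$ splines. For $w \equiv 1$, its gradient then has bounded variation. The main point is a bound on the number of straight pieces of a level curve, uniform in the level and in the free variables. The closest result we know of is Sussmann's bound~\cite{Su87} on the number of switchings in planar analytic time-optimal control, which we do not use. We then show that smoothness cannot replace analyticity. For $k \ge 2$ and $w\equiv 1$, the gradient of $f^*$ can have unbounded variation for $f \in C^\infty$, and $C^r$ is not mapped into $W^{s,1}$ if $r>1$ and $s>2-1/r$.
\smallskip

In Section~5, we show that tameness fails for $k \ge 3$, even for a cubic polynomial. The pools of our example form spirals which carry a corner, created at the boundary of the cube, infinitely often around its center. This resembles Fuller's chattering phenomenon~\cite{Fu60}.
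\smallskip

Throughout, increasing and decreasing are meant in the weak sense, and analytic on $Q$ means analytic near $Q$. For non-integer $r$, $C^r$ is the usual H\"older space. We write $\nabla u \in BV(Q)$ iff $u \in W^{1,1}(Q)$ and all second distributional derivatives of $u$ are finite measures on $\operatorname{int} Q$. By $\Av(g,I)$ we denote the mean of $g$ over an interval $I$, by $\med$ the median of three numbers, and by $C$ constants that may change from line to line.

\section{Preliminaries}

This section provides the tools that the later sections share. By permuting, reflecting and rescaling coordinates, we may always assume that $\sigma = (1,\dots,1,0,\dots,0)$ and choose the box as we like. Lower and upper sets refer to the corresponding partial order.

\subsection{Level sets and Lipschitz continuity}

Let $f \in C(Q,\R)$ and $w \in C(Q,(0,\infty))$. We use the following results from~\cite{Sc20}.
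\begin{itemize}
\item[(R1)] $f^*$ has a continuous $\sigma$-monotonic representative, with which we identify it. For each fixed value of the free variables, $f^*$ is the monotonic regression of the corresponding slice of $f$ (Theorem~6.3).
\item[(R2)] A $\sigma$-monotonic $u \in L^2(Q)$ equals $f^*$ iff $\scprd{f-u,u}_{2,w}=0$ and $\scprd{f-u,g}_{2,w} \le 0$ for all $\sigma$-monotonic $g \in L^2(Q)$. The same holds on finite grids (Proposition~2.4). Also, $\scprd{f-f^*,\rho\circ f^*}_{2,w}=0$ for every $\rho$ of bounded variation (Lemma~5.1).
\item[(R3)] $p_\sigma^w$ is a contraction of $L^\infty(Q)$. On functions that are constant on the cells of an equidistant grid, $p_\sigma$ acts as the discrete monotonic regression (Proposition~2.6, Theorem~3.2).
\end{itemize}
If $f$ and $w$ depend only on some of the variables, then $f^*$ is the monotonic regression in those variables, because the latter is $\sigma$-monotonic and optimal on every slice. So counterexamples persist when free or monotonic variables are added.

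The next lemma is a continuous version of the threshold principle behind the partitioning algorithms for discrete monotonic regression~\cite{SpWaWi03}.

\begin{lm} \label{lm:level}
Suppose $k=d$ and $c \in \R$. Then $\{f^*<c\}$ and $\{f^*\le c\}$ minimize
\begin{align*}
E_c(L) := \int_L (f-c)\, w \d x
\end{align*}
among all lower sets $L$. Every minimizer $L$ satisfies $\{f^*<c\} \subset L \subset \{f^* \le c\}$ within $\operatorname{int} Q$.
\end{lm}

\begin{proof}
By (R2), $\int_L (f-f^*)w \ge 0$ for every lower set, with equality for the two sublevel sets. So $E_c(L) \ge \int_L (f^*-c)w \ge \int_{\{f^*<c\}} (f^*-c) w$. This gives the first assertion, and it gives the inclusions up to null sets. If $z$ is an interior point with $f^*(z)<c$, then almost every point of a small box above $z$ lies in $L$, and hence so does $z$. The other inclusion is symmetric.
\end{proof}

\begin{lm} \label{lm:lip}
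If $f$ is Lipschitz continuous with constant $\Lambda$ in each variable, then so is $p_\sigma(f)$.
\end{lm}

\begin{proof}
In a free direction, this follows from (R1) and (R3). In a monotonic direction, by (R3) it suffices to consider the discrete regression $v$ of $f$ on an equidistant grid. Let $e$ be the grid step in that direction and let $X$ be a grid layer orthogonal to $e$, other than the last one. Suppose that $M := \max_{x \in X} (v(x+e)-v(x))$ is positive, and let $S \subset X$ be the set where it is attained.

Let $x \in S$ and $x' \in X$. If $x \le x'$ and $v(x')=v(x)$, then $x' \in S$. Likewise, if $x' \le x$ and $v(x'+e)=v(x+e)$, then $x' \in S$. Consequently, $v+\eps(\chi_S-\chi_{S+e})$ is $\sigma$-monotonic for small $\eps>0$. So (R2) yields $\sum_{x\in S} (f(x)-f(x+e)+M) \le 0$, whence $M \le \Lambda |e|$.
\end{proof}

\subsection{Definable sets and functions}

Subanalytic will always mean globally subanalytic, and definable will mean definable in $\Rae$. Analytic functions on $Q$ and splines are subanalytic, and subanalytic functions are definable. Both classes are closed under first-order definitions. We need the following facts.
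\begin{itemize}
\item[(D1)] $\Rae$ is o-minimal and admits analytic cell decomposition~\cite{DrMi94}. Thus every definable function is piecewise analytic in the sense of the introduction.
\item[(D2)] In an o-minimal expansion of the real field, a univariate definable function is $C^1$, and constant or strictly monotonic, on each of finitely many open intervals with finite complement in its domain. In a definable family, the number of these intervals is uniformly bounded. So are the number of cells in a cell decomposition and the cardinality of those members that are finite. We also use definable choice and the dimension formula for fibers. See~\cite{Dr98}.
\item[(D3)] If $F(\xi,z)$ is subanalytic and integrable in $z$ for every $\xi$, then $\xi \mapsto \int F(\xi,z) \d z$ is definable~\cite{CoLiRo00}, \cite{ClMi11}.
\end{itemize}

\section{Case of one monotonic direction}

In this section, we take $k=1$ and $w \equiv 1$ and write $Q = [0,1]\times Q'$ with points $(x,t)$. By (R1), $f^*(\cdot,t)$ is the univariate regression of $f(\cdot,t)$, and the difficulty lies in the second derivatives in $t$.

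For a compact interval $I$ and $g \in C(I)$, let $P_I g$ be the increasing regression of $g$ on $I$, and let $P := P_{[0,1]}$. Let $G$ be a primitive of $g$ and $G^I$ its greatest convex minorant on $I$. Then, at interior points,
\begin{align} \label{eq:minmax}
P_I g(x) = (G^I)'(x) = \min_{b \in I,\, b \ge x} \ \max_{a \in I,\, a \le x} \Av(g,[a,b]),
\end{align}
where $\Av(g,[x,x]) := g(x)$. See~\cite{GrJo10} and Section~6 of~\cite{Sc20}. We put
\begin{align*}
\Omega_x(g) := \int_0^1 \frac{|g(y)-g(x)|}{|y-x|} \d y .
\end{align*}

\begin{lm} \label{lm:dc}
Suppose $x \in (0,1)$ and $\alpha \in (0,1)$. There are sublinear functionals $A_x, B_x$ on $C^\alpha([0,1])$ with $|A_x|, |B_x| \le 8\,\Omega_x$ such that
\begin{align*}
Pg(x) = g(x) + A_x(g) - B_x(g) \qquad (g \in C^\alpha([0,1])).
\end{align*}
\end{lm}

\begin{proof}
Subtracting $g(x)$, we may restrict to the subspace of functions with $g(x)=0$, and we normalize $G(x)=0$. For $j \ge 0$, let $I_j := [x-2^{-j},x+2^{-j}] \cap [0,1]$, $r_j := 2^{-j-1}$ and $y_j(g) := P_{I_j}g(x)$. Also, let
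\begin{align*}
a_j^-(g) := \Av(P_{I_j}g,[x-r_j,x]), \qquad a_j^+(g) := \Av(P_{I_j}g,[x,x+r_j]),
\end{align*}
with $a_j^\pm := \pm\infty$ if the respective interval is not contained in $[0,1]$.
\smallskip

As a first step, we show that
\begin{align} \label{eq:median}
y_j = \med(a_j^-, y_{j+1}, a_j^+).
\end{align}
Put $c := y_j(g)$, so that $a_j^- \le c \le a_j^+$. Suppose $c<a_j^+$. Then the right endpoint $b$ of the interval $\{P_{I_j}g=c\}$ lies in $I_{j+1}$. Since $G^{I_j}$ is affine on the components of $\{G^{I_j}<G\}$ and touches $G$ at the ends of $I_j$, we have $G^{I_j}(b)=G(b)$. So, for $a \in I_j$ with $a \le x$,
\begin{align*}
G(b)-G(a) \le G^{I_j}(b)-G^{I_j}(a) \le c\,(b-a),
\end{align*}
and~\eqref{eq:minmax} gives $y_{j+1} \le c$. In the same way, $c>a_j^-$ implies $y_{j+1} \ge c$. These two implications prove~\eqref{eq:median}.
\smallskip

As a second step, we use the calculus of differences of convex functions~\cite{Ha59}. Say that a functional has size $\omega$ iff it equals $A-B$ with $A,B$ sublinear and $|A|,|B| \le \omega$. The identity
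\begin{align*}
\max(A-B,A'-B') = \max(A+B',A'+B)-(B+B')
\end{align*}
shows that the maximum and the minimum of functionals of sizes $\omega$ and $\omega'$ have size $\omega+\omega'$. For $y \in I_j$, the functional $g \mapsto -G^{I_j}(y)$ is sublinear, and its modulus is at most $\int_{I_j}|g|$. Since $a_j^\pm = \pm (G^{I_j}(x\pm r_j)-G^{I_j}(x))/r_j$ whenever it is finite, it then has size $2^{j+1}\int_{I_j}|g|$.

Now run the recursion~\eqref{eq:median} from $j=J-1$ down to $j=0$, with $y_J$ replaced by $0$. The result has size
\begin{align*}
4 \sum_{j \ge 0} 2^j \int_{I_j} |g| \le 8\,\Omega_x(g).
\end{align*}
It differs from $y_0(g) = Pg(x)$ by at most $|y_J(g)|$, which tends to $0$. By Tychonoff's theorem, the corresponding pairs of sublinear functionals have a pointwise cluster point as $J \to \infty$, and this is the required pair.
\end{proof}

\begin{thm} \label{thm:one}
Suppose $k=1$ and $f \in C^r(Q)$, and write $f^* := p_\sigma(f)$.
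\begin{itemize}
\item[(i)] If $r>2$, then $\nabla f^* \in BV(Q)$, and the total mass of $\nabla^2 f^*$ is at most $C\norm{f}_{C^r}$ with $C=C(Q,r)$.
\item[(ii)] If $1<r\le 2$, then $f^* \in W^{s,1}(Q)$ for every $1<s<r$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We may assume $r=2+\alpha$ with $\alpha \in (0,1)$ and $\norm{f}_{C^r} \le 1$. By Lemma~\ref{lm:lip}, $f^*$ is Lipschitz continuous. Write $f_t := f(\cdot,t)$.

As a first step, we bound the derivatives $\partial_{t_i}\partial_{t_j}f^*$. We have $\Omega_x(f_t-f_{t'}) \le C|t-t'|$ and $\Omega_x(2f_t-f_{t+h}-f_{t-h}) \le C|h|^2$, uniformly in $x$. So, by sublinearity, $t \mapsto A_x(f_t)$ is Lipschitz continuous and
\begin{align*}
2A_x(f_t) \le A_x(f_{t+h}) + A_x(f_{t-h}) + C|h|^2.
\end{align*}
The same holds for $B_x$. By Lemma~\ref{lm:dc}, $f^*(x,\cdot)$ is therefore a difference of two convex functions on $Q'$ with Lipschitz constants at most $C$. The Hessian of such a convex function is a positive semidefinite measure, whose mass is at most $C$ by the divergence theorem. It remains to integrate over $x$.

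As a second step, we bound $\partial_{t_i}\partial_x f^*$ by means of the contraction property
\begin{align} \label{eq:tv}
\norm{(Pg-P\tilde g)'}_1 \le \norm{(g-\tilde g)'}_1 \qquad (g, \tilde g \in C^1([0,1])),
\end{align}
whose discrete form is a special case of~\cite{YaBa19}. Indeed, along the segment between two data vectors, the discrete regression is continuous and piecewise affine. Its derivative is obtained by averaging their difference over consecutive blocks, which does not increase the total variation. Now~\eqref{eq:tv} follows from (R3) and lower semicontinuity. It gives $\norm{\partial_x f^*(\cdot,t+h)-\partial_x f^*(\cdot,t)}_1 \le C|h|$, as required.

As a third step, we bound $\partial_x^2 f^*$. Let $g := f_t$ and $O := \{G^{[0,1]}<G\}$. Then $Pg$ is constant on the components of $O$ and equals $g$ on $(0,1)\setminus O$. So $(Pg)' = g'\,(1-\chi_O)$ almost everywhere. On a component with both endpoints in $(0,1)$, $g$ has equal values at the endpoints, so that $g'$ has a zero in it. Hence the variation of $g'\,(1-\chi_O)$ is at most $\norm{g''}_1+2\norm{g'}_\infty \le C$.
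\smallskip

(ii) Fix $\alpha \in (0,1)$. Extending $f$ and mollifying with an even kernel, we obtain functions $f^\delta$ with $\norm{f-f^\delta}_\infty \le C\delta^r$ and $\norm{f^\delta}_{C^{2+\alpha}} \le C\delta^{r-2-\alpha}$. By (R3) and (i), the second difference of $f^*$ with step $h$ has $L^1$-norm at most $C\delta^r + C|h|^2\delta^{r-2-\alpha}$ on its domain. With $\delta := |h|$ we get $f^* \in B^{r-\alpha}_{1,\infty}(Q)$, which is contained in $W^{s,1}(Q)$ for $s<r-\alpha$.
\end{proof}

Little room is left in this theorem. Kinks prevent $f^* \in W^{2,1}$, and no smoothness can be gained because $f^*=f$ for monotonic $f$.

\section{Case of two monotonic directions}

In this section, we show that for $k=2$ the regularity of $f^*$ depends on whether the data are analytic or only smooth.

\subsection{Tameness for analytic data}

Let $Q=[0,1]^2\times Q'$ with points $(x,y,t)$, where $t$ collects the free variables, if any. Suppose $f \in C^1(Q,\R)$ and $w \in C^1(Q,(0,\infty))$ are subanalytic. For a level $c$ and $t \in Q'$, put
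\begin{align*}
\phi(x,y) := (f(x,y,t)-c)\,w(x,y,t), \qquad I(x,a,b) := \int_a^b \phi(x,y)\d y.
\end{align*}
The function $I$ is $C^1$ and, by (D3), definable jointly in $(x,a,b,c,t)$. Up to a null set, every lower set of the square is of the form $\{y<\gamma(x)\}$ with a decreasing $\gamma:(0,1)\to[0,1]$. We call $\gamma$ \emph{optimal for $(c,t)$} iff this set minimizes the integral of $\phi$ among lower sets. By Lemma~\ref{lm:level} and (R1), optimal functions exist and describe the sublevel sets of $f^*(\cdot,\cdot,t)$.

We first set aside some degenerate abscissae. Let $X_{c,t}$ be the set of all $x \in (0,1)$ such that
\begin{itemize}
\item[(a)] $\phi(x,y)=\partial_y\phi(x,y)=0$ for some $y \in (0,1)$, or
\item[(b)] $\phi(x,a)=\phi(x,b)=I(x,a,b)=0$ for some $0<a<b<1$.
\end{itemize}
Define $Y_{c,t}$ in the same way with the roles of $x$ and $y$ exchanged, and call $(c,t)$ \emph{regular} iff both sets are finite. By (D2), regularity is a definable condition, and the cardinalities of the two sets are bounded uniformly over regular pairs.

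\begin{lm} \label{lm:regular}
For every $t$, the pair $(c,t)$ is regular for all but finitely many $c$.
\end{lm}

\begin{proof}
Fix $x$ and $t$. A level $c$ satisfying (a) is a critical value of the definable $C^1$ function $f(x,\cdot,t)$, and there are only finitely many of those. If (b) held for infinitely many $c$, then it would hold on an interval of levels with $C^1$ functions $a(c)<b(c)$. Differentiating $I=0$ with respect to $c$, we would get $\int_a^b w \d y=0$, which is absurd. So the definable set $\{(x,c): x \in X_{c,t}\}$ has finite fibers over every $x$ and thus has dimension at most one. Consequently, only finitely many of its fibers over $c$ are infinite. The same applies to $Y_{c,t}$.
\end{proof}

The next lemma states the first- and second-order optimality conditions for a vertical piece of a level curve.

\begin{lm} \label{lm:jump}
Suppose $\gamma$ is optimal for $(c,t)$ and jumps at $x_0 \notin X_{c,t}$ from $b := \gamma(x_0-)<1$ to $a := \gamma(x_0+)>0$. Then
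\begin{align} \label{eq:stable}
I(x_0,a,b)=0, \qquad \phi(x_0,a) \ge 0 \ge \phi(x_0,b), \qquad \partial_x I(x_0,a,b) \ge 0.
\end{align}
\end{lm}

\begin{proof}
Let $y \in [a,b]$. Replacing $\gamma$ by the constant $y$ on $(x_0,x_0+\delta)$ preserves monotonicity, and so
\begin{align} \label{eq:slide}
\int_{x_0}^{x_0+\delta} I(x,\gamma(x),y) \d x \ge 0.
\end{align}
Dividing by $\delta$ and letting $\delta \searrow 0$, we get $I(x_0,a,y) \ge 0$. The same replacement to the left of $x_0$ gives $I(x_0,y,b) \le 0$. This proves the first two assertions.

We claim that $I(x,\gamma(x),a) \le C(x-x_0)^2$ for $x>x_0$ close to $x_0$. If $\phi(x_0,a)>0$, then $\gamma \equiv a$ immediately to the right of $x_0$. For otherwise, replacing $\gamma$ by $\gamma(x_0+\delta)$ on $(x_0,x_0+\delta)$ would remove a set of positive measure on which $\phi>0$. If $\phi(x_0,a)=0$, then $\partial_y\phi(x_0,a) \neq 0$ by (a), and this derivative is positive because $I(x_0,a,\cdot) \ge 0$ on $[a,b]$. So, with some $\eps>0$,
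\begin{align*}
\phi(x,y) \le C(x-x_0)-\eps(a-y)
\end{align*}
for $x \ge x_0$ and $y \le a$ near $(x_0,a)$. Integrating over $y \in [\gamma(x),a]$ proves the claim in this case, too.

Now~\eqref{eq:slide} with $y=b$ yields $0 \le \frac12\delta^2\,\partial_x I(x_0,a,b)+o(\delta^2)$, and the last assertion follows.
\end{proof}

We can now prove the central finiteness statement. It rests on the fact that segments satisfying~\eqref{eq:stable} cannot be slid to the right and downwards, whereas the jumps of a decreasing function are arranged in just that way.

\begin{lm} \label{lm:finite}
There is a number $N_0$, depending only on $f$ and $w$, such that every $\gamma$ that is optimal for a regular pair $(c,t)$ has at most $N_0$ jumps and at most $N_0$ maximal intervals of constancy.
\end{lm}

\begin{proof}
By symmetry in $x$ and $y$, it suffices to count the jumps. We may ignore those in $X_{c,t}$ and the at most two that reach the height $0$ or $1$. By Lemma~\ref{lm:jump}, each remaining jump gives a point of
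\begin{align*}
S := \{(x,b,a) : x \in (0,1)\setminus X_{c,t},\ 0<a<b<1, \text{ and \eqref{eq:stable} holds at } (x,a,b)\}.
\end{align*}
These sets form a definable family in $(c,t)$.
\smallskip

As a first step, we decompose $S$. For $x \notin X_{c,t}$, the zeros of $\phi(x,\cdot)$ in $(0,1)$ are simple and hence finite in number. So, by Rolle's theorem, each $(x,b)$ admits only finitely many $a$ with $I(x,a,b)=0$. By (D2), $S$ is therefore the union of boundedly many graphs $\{a=\alpha(x,b)\}$ of continuous definable functions over planar cells $D$. After subdividing the $x$-axis, each $D$ is of one of three types: a subset of a vertical line, the graph of a function $\zeta$, or an open band $\{\zeta(x)<b<\tilde\zeta(x)\}$. Here $\zeta$ and $\tilde\zeta$ are continuous and definable on an open interval, and each of them is increasing or strictly decreasing.

It suffices to show that no two jumps belong to the same graph. Suppose that $(x_0,b_0,a_0)$ and $(x_1,b_1,a_1)$ with $x_0<x_1$ do. As $\gamma$ is decreasing, $b_0>a_0 \ge b_1>a_1$.
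\smallskip

As a second step, we join $(x_0,b_0)$ to $(x_1,b_1)$ within $D$ by the graph of a continuous, definable and strictly decreasing function $\beta$. If $D$ is a graph, take $\beta := \zeta$, which cannot be increasing. If $D$ is a band, let $l$ be the affine function through the two points and take
\begin{align*}
\beta := \med(\zeta+\eps,\, l,\, \tilde\zeta-\eps)
\end{align*}
on $[x_0,x_1]$ with a small $\eps>0$. If $\zeta$ is increasing, then $\zeta+\eps \le b_1 \le l$ on this interval, so that $\zeta$ plays no role. If $\tilde\zeta$ is increasing, then $\tilde\zeta-\eps \ge b_0 \ge l$, so that $\tilde\zeta$ plays no role. Thus $\beta$ is built from strictly decreasing functions by maxima and minima, and it is strictly decreasing itself.
\smallskip

As a third step, we derive a contradiction. The function $\bar\alpha(x) := \alpha(x,\beta(x))$ is continuous and definable with $\bar\alpha(x_0)>\bar\alpha(x_1)$. So there is an $x \in (x_0,x_1)$ at which $\bar\alpha'<0$ and $\beta'<0$. Differentiating the identity $I(x,\bar\alpha(x),\beta(x))=0$ there, we obtain
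\begin{align*}
\partial_x I + \phi(x,\beta)\,\beta' - \phi(x,\bar\alpha)\,\bar\alpha' = 0.
\end{align*}
Since $(x,\beta(x),\bar\alpha(x)) \in S$, all three terms are nonnegative, and so they all vanish. Thus $\phi(x,\bar\alpha)=\phi(x,\beta)=0$, and $x \in X_{c,t}$ by (b). This contradicts the definition of $S$.
\end{proof}

\begin{thm} \label{thm:tame}
Suppose $k \le 2$, and suppose $f \in C^1(Q,\R)$ and $w \in C^1(Q,(0,\infty))$ are subanalytic, for instance real analytic. Then $p_\sigma^w(f)$ is tame. In particular, $Q$ can be partitioned into finitely many analytic cells, on each of which $p_\sigma^w(f)$ is analytic.
\end{thm}

\begin{proof}
Adding variables on which $f$ and $w$ do not depend, we may assume $k=2$.
\smallskip

As a first step, we describe the functions $\gamma$ that are optimal for a regular pair $(c,t)$. By Lemma~\ref{lm:finite}, boundedly many points cut $(0,1)$ into intervals on which $\gamma$ is either constant, or continuous and strictly decreasing. On an interval of the second kind, $\phi(x,\gamma(x))=0$. Indeed, if this value were positive (negative), then replacing $\gamma$ on $(x-\delta,x+\delta)$ by $\gamma(x+\delta)$ (by $\gamma(x-\delta)$) would lower the integral of $\phi$.

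Let $\zeta_i(x,c,t)$ be the $i$th smallest solution $y \in (0,1)$ of $f(x,y,t)=c$ if there are finitely many and at least $i$ solutions, and let it be $0$ otherwise. These functions are subanalytic, and only boundedly many of them are nonzero. After inserting boundedly many further points, including those of $X_{c,t}$, the solutions form finitely many disjoint continuous graphs over each interval. A continuous $\gamma$ has to follow one of them. So there is an $N$, independent of $(c,t)$ and $\gamma$, such that $\gamma$ is a constant or one of $\zeta_1(\cdot,c,t),\dots,\zeta_N(\cdot,c,t)$ on each interval of a partition of $(0,1)$ into at most $N$ intervals.
\smallskip

As a second step, we define $f^*$ by a formula. Let $\vartheta$ be the finite tuple consisting of the partition points and the constants or indices attached to the intervals. It determines a function $\gamma_{\vartheta,c,t}$ off the partition points. Call $\vartheta$ admissible for $(c,t)$ iff this function is decreasing, and in that case extend it right-continuously. Admissibility is a subanalytic condition, and $\gamma_{\vartheta,c,t}(x)$ is subanalytic in all its arguments. So, by (D3),
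\begin{align*}
E(\vartheta,c,t) := \int_0^1 \int_0^{\gamma_{\vartheta,c,t}(x)} (f(x,y,t)-c)\,w(x,y,t) \d y \d x
\end{align*}
is definable. Hence the sets $M(c,t)$ of admissible minimizers of $E(\cdot,c,t)$ form a definable family. If $(c,t)$ is regular, the first step shows that $M(c,t)$ is nonempty and that $\gamma_{\vartheta,c,t}$ is optimal for each $\vartheta \in M(c,t)$. By Lemmas~\ref{lm:level} and~\ref{lm:regular}, we therefore have
\begin{align*}
f^*(x,y,t) = \inf\big\{c : (c,t) \text{ is regular and } y<\gamma_{\vartheta,c,t}(x) \text{ for some } \vartheta \in M(c,t)\big\}
\end{align*}
for $(x,y) \in (0,1)^2$. So $f^*$ is definable on $(0,1)^2\times Q'$ and, being continuous, on $Q$. The last assertion is (D1).
\end{proof}

\begin{cor} \label{cor:bv}
If $k \le 2$ and $f \in C^1(Q)$ is subanalytic, then $\nabla p_\sigma(f) \in BV(Q)$.
\end{cor}

\begin{proof}
By Lemma~\ref{lm:lip} and Theorem~\ref{thm:tame}, the partial derivatives of $p_\sigma(f)$, extended by $0$ where they do not exist, are bounded and definable. By (D2), they have boundedly many intervals of monotonicity on every axis-parallel line. So their variations along these lines are uniformly bounded, which implies the assertion.
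\end{proof}

\subsection{Loss of regularity for smooth data}

We now construct functions on $[-1,1]^2$ whose regression can be written down. Very small features of $f$ in the right half of the square will dictate the slope of $f^*$ in the left half.

Fix a decreasing $\theta \in C^\infty([-1,1])$ with $\theta=0$ on $[-1/2,1]$ and $\int_{-1}^1\theta=1$. Let $\kappa \in C([-1,1])$ vanish on $[-1,0]$ and satisfy $0<\kappa\le 1/4$ on $(0,1]$, and let $\beta:(0,1]\to[0,1]$ be continuous. Put $g:=\Gamma:=0$ on $[-1,0]$ and
\begin{align*}
g(x) := \int_0^x \kappa(\xi)\beta(\xi) \d\xi, \qquad
\Gamma(x) := \int_0^x \kappa(\xi)\big(1+(1+\xi)\beta(\xi)\big) \d\xi \qquad (x \in (0,1]).
\end{align*}
Then $\Gamma$ is strictly increasing on $[0,1]$ with $\Gamma(1)<1$. We consider
\begin{align} \label{eq:f-smooth}
f(x,y) := \theta(x)\,y + g(x) - \kappa(x) + \kappa(x)\big(1+\Gamma(x)\big)\theta(y).
\end{align}

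\begin{lm} \label{lm:explicit}
For $\sigma=(1,1)$ and $f$ as in~\eqref{eq:f-smooth}, one has $p_\sigma(f)(x,y)=\psi(y)$ on $[-1,0]\times[0,\Gamma(1)]$, where $\psi := g\circ\Gamma^{-1}$. Moreover,
\begin{align} \label{eq:slope}
\psi'(\Gamma(\xi)) = \frac{\beta(\xi)}{1+(1+\xi)\beta(\xi)} \qquad (\xi \in (0,1)).
\end{align}
\end{lm}

\begin{proof}
Formula~\eqref{eq:slope} is the chain rule. Extend $\psi$ by $0$ for $y \le 0$ and by $g(1)+(y-\Gamma(1))/2$ for $y \ge \Gamma(1)$. We show that the $\sigma$-monotonic function
\begin{align*}
u(x,y) := \theta(x)\min(y,0)+\max(g(x),\psi(y))
\end{align*}
equals $p_\sigma(f)$. On $[-1,0]^2$ we have $u=f$. Up to a null set, the rest of the square is the disjoint union of the following segments.

On a vertical segment $\{x\}\times[-1,\Gamma(x)]$ with $x>0$, we have $u=g(x)$. There,
\begin{align*}
f-u=\kappa(x)\big((1+\Gamma(x))\theta(y)-1\big)
\end{align*}
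is decreasing in $y$ and has integral zero.

On a horizontal segment $[-1,\xi]\times\{y\}$ with $y>0$ and $\xi := \Gamma^{-1}(\min(y,\Gamma(1)))$, we have $u=\psi(y)$. There, $f-u = \theta(x)y+g(x)-\kappa(x)-\psi(y)$ is decreasing for $x \le 0$ and nonpositive for $x \ge 0$. Its integral is zero because of the identity
\begin{align*}
\Gamma(\xi)+\int_0^\xi (g-\kappa) \d x = (1+\xi)\,g(\xi),
\end{align*}
which is checked by differentiation.

So, on every segment, $u$ is constant, while $f-u$ has integral zero and is first nonnegative and then nonpositive. Its integral against an increasing function is therefore nonpositive. By Fubini's theorem, $u$ satisfies the criterion (R2).
\end{proof}

\begin{thm} \label{thm:smooth}
Suppose $k \ge 2$.
\begin{itemize}
\item[(i)] There is an $f \in C^\infty(Q)$ with $\nabla p_\sigma(f) \notin BV(Q)$.
\item[(ii)] For every $r>1$ and $s>2-1/r$, there is an $f \in C^r(Q)$ with $p_\sigma(f) \notin W^{s,1}(Q)$.
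\end{itemize}
\end{thm}

\begin{proof}
It suffices to consider $Q=[-1,1]^2$ and $\sigma=(1,1)$. By Lemma~\ref{lm:explicit}, we have only to show that $\psi$ lacks the respective regularity on $(0,\Gamma(1))$. Note that~\eqref{eq:slope} is at least $1/4$ where $\beta \ge 1/2$ and at most $1/10$ where $\beta \le 1/10$.

(i) Take $\kappa(x) := e^{-1/x}/4$ and $\beta(x) := \sin^2(1/x)$ for $x>0$. Then $f \in C^\infty$, and $\psi'$ passes between $1/10$ and $1/4$ infinitely often.

(ii) We may assume $s<2$. With $m \ge 1$ and $N := (m+1)(r-1)+2$, take $\kappa(x) := x^N/4$ and $\beta(x) := \sin^2(x^{-m})$ for $x>0$. Then $\kappa \in C^r$. On $[\delta,2\delta]$, the $C^{r-1}$-norm of $\kappa\beta$ is $O(\delta^{N-(m+1)(r-1)})=O(\delta^2)$. Hence $g$, $\Gamma$ and $f$ belong to $C^r$.

The intervals $J_n := \Gamma(\{x>0 : n\pi< x^{-m}<(n+1)\pi\})$, $n \ge 1$, are disjoint, and their lengths are comparable to $n^{-1-(N+1)/m}$. On a fixed fraction of each of them $\psi' \ge 1/4$, and on another fixed fraction $\psi' \le 1/10$. So, with some $\eps>0$,
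\begin{align*}
\iint \frac{|\psi'(y)-\psi'(y')|}{|y-y'|^s} \d y \d y' \ge \eps \sum_{n \ge 1} |J_n|^{2-s}.
\end{align*}
Since $1+(N+1)/m \to r$ as $m \to \infty$ and since $(2-s)r<1$, the series diverges for large $m$. Thus $\psi \notin W^{s,1}$.
\end{proof}

As $2-1/r<\min(r,2)$ for all $r>1$, both parts of Theorem~\ref{thm:one} are false as soon as $k \ge 2$. We do not claim that $2-1/r$ is the exact Sobolev exponent in that case.

\section{Case of three or more monotonic directions}

In this section, we show that the restriction $k \le 2$ in Theorem~\ref{thm:tame} is necessary. We take $Q=[-1,1]^3$, $\sigma=(1,1,1)$, $w \equiv 1$ and
\begin{align} \label{eq:cubic}
f(x) := x_1^3+x_2^3+x_3^3+\tfrac{11}{10}\,x_1x_2x_3+\tfrac94\,\eta\,(x_1-x_2)(x_2-x_3)(x_3-x_1),
\end{align}
where $\eta>0$ is sufficiently small. This polynomial is odd and invariant under cyclic permutations. It is strictly increasing in the direction $\mathbf 1 := (1,1,1)$, because its derivative in that direction is the positive definite form $3\sum_i x_i^2+\frac{11}{10}\sum_{i<j}x_ix_j$.

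The zero set of $f^*$ will consist of axis-parallel segments on which $f$ has mean zero. The mean of $f$ over $\{(a,s,-b): -p \le s \le q\}$ is
\begin{align*}
a^3-b^3+(q-p)\Big(\frac{p^2+q^2}{4}-\frac{11}{20}\,ab\Big)-\frac94\,\eta\,\frac{a+b}{p+q}\int_{-p}^q (a-s)(s+b) \d s.
\end{align*}
At $p=a=b=q=1$ and $\eta=0$, it vanishes, and its partial derivatives in $p,a,b,q,\eta$ are $\frac1{20},3,-3,-\frac1{20},-3$. So, by the implicit function theorem and homogeneity, it vanishes for $b=G(p,a,q)$, where $G=G_\eta$ is analytic near the region $\{a>0,\ |p-a|,|q-a| \le 5\eta a\}$ and satisfies
\begin{align} \label{eq:G}
G = a-\eta a+\frac{p-q}{60}+O(\eta^2 a), \qquad
\nabla G = \Big(\frac1{60},\,1,\,-\frac1{60}\Big)+O(\eta)
\end{align}
uniformly in that region.

Put $\ell := 1/(1-2\eta)$. Let $\mathcal T$ be the set of all $T:[0,\ell]\to\R$ whose difference quotients lie in $[1/2,3/2]$ and which satisfy $(1-2\eta)a \le T(a) \le (1-\eta/2)a$. For such $T$, write $T^n$ for the iterates and put
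\begin{align*}
p_T(a) := T^{-1}(a) \quad (a \le T(1)), \qquad p_T(a) := 1 \quad (a \ge T(1)).
\end{align*}
The second case accounts for segments that are cut off by a face of the cube.

\begin{lm} \label{lm:T}
There is a $T \in \mathcal T$ such that
\begin{align} \label{eq:T}
T(a) = G\big(p_T(a),\,a,\,T^2(a)\big) \qquad (0<a\le \ell).
\end{align}
It is non-differentiable at infinitely many of the points $z_n := T^n(1)$.
\end{lm}

\begin{proof}
For $T \in \mathcal T$, we have $|p_T(a)-a| \le 3\eta a$ and $|T^2(a)-a| \le 4\eta a$. Also, $p_T$ and $T^2$ have Lipschitz constants at most $2$ and $9/4$. So, by~\eqref{eq:G}, the right-hand side of~\eqref{eq:T} differs from $(1-\eta)a$ by at most $(7/60+O(\eta))\eta a$. Its difference quotients differ from $1$ by at most $17/240+O(\eta)$. Extended by $0$ at $a=0$, it therefore belongs to $\mathcal T$. The resulting self-map of the compact convex set $\mathcal T \subset C([0,\ell])$ is continuous, and Schauder's theorem provides a fixed point.

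Since $\partial_p G \ne 0$, equation~\eqref{eq:T} expresses $p_T(a)$ locally as an analytic function of $a$, $T(a)$ and $T^2(a)$. So, if $T$ is differentiable at $z_n$ and $z_{n+1}$, where $n \ge 1$, then $p_T$ is differentiable at $z_n$. For $n \ge 2$, we have $p_T=T^{-1}$ near $z_n$, and it follows that $T$ is differentiable at $z_{n-1}$. If $T$ were differentiable at all but finitely many $z_n$, then descending induction would show that $p_T$ is differentiable at $z_1 = T(1)$. But $p_T$ is constant to the right of $z_1$ and has difference quotients at least $2/3$ to the left of it.
\end{proof}

We fix this $T$ and extend it to an odd homeomorphism of $\R$ by setting $T(a) := aT(\ell)/\ell$ for $a \ge \ell$. With indices taken modulo $3$, let
\begin{align*}
h(x) := \max_{i=1,2,3} \min\big\{x_i,\ x_i+T(x_{i+1}),\ T(x_i)+x_{i+2}\big\}.
\end{align*}
This function is continuous and $\sigma$-monotonic, and it increases strictly from $-\infty$ to $\infty$ along every line with direction $\mathbf 1$.

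\begin{lm} \label{lm:sign}
In the interior of $Q$, the functions $p_\sigma(f)$ and $h$ have the same sign.
\end{lm}

\begin{proof}
As a first step, we identify $\Sigma := \{h=0\}$. At a nonzero point whose coordinates are all $\ge 0$ or all $\le 0$, we have $h>0$ or $h<0$, respectively. Up to a cyclic permutation, every other nonzero point has one of the following two forms. At $(a,-p,-b)$ with $a>0$ and $p,b \ge 0$, the sign of $h$ is that of $\min\{a-T(p),\,T(a)-b\}$. At $(a,q,-b)$ with $a,q,b>0$, it is that of $\max\{T(a)-b,\,q-T(b)\}$. It follows that $\Sigma\setminus\{0\}$ is the union of the segments
\begin{align*}
S(a) := \big\{(a,s,-T(a)) : -T^{-1}(a) \le s \le T^2(a)\big\} \qquad (a>0),
\end{align*}
the segments $-S(a)$, and their images under cyclic permutations. These segments meet only at endpoints. In particular, $\Sigma=-\Sigma$. Consequently, $U := \{h>0\} = \Sigma+(0,\infty)\mathbf 1$ and $\{h<0\}=-U$.
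\smallskip

As a second step, we show that $f$ has positive integral over every nondegenerate lower part of $S'\cap Q$, where $S'=\pm S(a)+\tau\mathbf 1$ with $\tau>0$. By a lower part of a segment we mean a subsegment containing its lower endpoint. As $f$ is strictly increasing along $\mathbf 1$, it suffices to show that the integral is nonnegative after translating this part back by $-\tau\mathbf 1$.

Let $0<a\le \ell$ and $F(s) := f(a,s,-T(a))$. As a function of $v := s/a$, the quotient $F/a^3$ is $O(\eta)$-close in $C^1$ to $v^3-\frac{11}{10}v$ on $|v| \le 1+3\eta$. So $F$ changes sign exactly once on $S(a)$, from positive to negative. Moreover, $\int_{-p_T(a)}^{T^2(a)} F=0$ by~\eqref{eq:T}. Therefore, for $s_1 \le T^2(a)$,
\begin{align}
\int_{s_0}^{s_1} F &\ge 0 \qquad \text{if } -T^{-1}(a) \le s_0 \le -p_T(a) \text{ and } s_0 \le s_1, \label{eq:lower}\\
\int_{s_1}^{T^2(a)} F &\le 0 \qquad \text{if } s_1 \ge -p_T(a). \label{eq:upper}
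\end{align}
If $S'=S(a)+\tau\mathbf 1$ meets $Q$, then $a<1$. The lower endpoint of $S'\cap Q$ corresponds to $s_0=\max(-T^{-1}(a),-1-\tau) \le -p_T(a)$, so that~\eqref{eq:lower} applies. If $S'=-S(a)+\tau\mathbf 1$ meets $Q$, then $T(a)<1$ and hence $a<\ell$. A lower part of $S'\cap Q$ corresponds to a range $s_1 \le s \le T^2(a)$ with $s_1 \ge \max(-T^{-1}(a),-1) \ge -p_T(a)$. Since $f$ is odd, \eqref{eq:upper} applies.
\smallskip

As a third step, we conclude. The translated segments and their cyclic images cover $U$ up to a null set. They form six families, which overlap only in finitely many Lipschitz surfaces. Each family consists of parallel segments, at most one on every line. A lower set $L \subset Q$ meets each segment in a lower part. So the second step and Fubini's theorem give
\begin{align*}
\int_{L\cap U} f \d x \ge 0,
\end{align*}
with equality only if $L \cap U$ is null. Applying this to the lower set $-(Q\setminus L)$, we also get $\int_{(Q\cap(-U))\setminus L} f \le 0$, again with equality only for a null set. So, up to null sets, $Q\cap(-U)$ is the only minimizer of $E_0$.

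By Lemma~\ref{lm:level}, $\{f^*<0\}$ and $\{f^*>0\}$ thus agree almost everywhere with $-U$ and $U$ in $Q$. Two open lower sets, or two open upper sets, of $\operatorname{int}Q$ that agree almost everywhere are equal, and the lemma follows.
\end{proof}

\begin{thm} \label{thm:three}
For the cubic polynomial~\eqref{eq:cubic} with sufficiently small $\eta>0$, the set
\begin{align*}
\big\{(a,b) \in (0,1)^2 : p_\sigma(f)(a,0,-b)=0\big\}
\end{align*}
is the graph of a Lipschitz function with infinitely many points of non-differentiability. Consequently, for every signature with $k \ge 3$, there is a cubic polynomial whose monotonic regression is not definable in any o-minimal expansion of the real field and, in particular, is not tame.
\end{thm}

\begin{proof}
For $a,b \in (0,1)$, the sign of $h(a,0,-b)$ is that of $T(a)-b$. So, by Lemma~\ref{lm:sign}, the set in question is the graph of $T|_{(0,1)}$, and Lemma~\ref{lm:T} gives the first assertion. If $p_\sigma(f)$ were definable in an o-minimal expansion of the real field, then so would be $T|_{(0,1)}$, and it would be differentiable off a finite set by (D2). For general $k \ge 3$, add variables on which $f$ does not depend.
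\end{proof}

Theorems~\ref{thm:tame} and~\ref{thm:three} prove the first equivalence stated in the introduction. Theorems~\ref{thm:one} and~\ref{thm:smooth} prove the second, the case $k=0$ being trivial. We point out that Theorem~\ref{thm:three} concerns tameness only. It does not decide whether Corollary~\ref{cor:bv} extends to $k \ge 3$.

\begin{small}
\begin{thebibliography}{99}

\bibitem{BoMe91} G. Bourdaud, Y. Meyer: Fonctions qui op\`erent sur les espaces de Sobolev. J. Funct. Anal. 97 (1991).

\bibitem{ClMi11} R. Cluckers, D. J. Miller: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. 156 (2011).

\bibitem{CoLiRo00} G. Comte, J.-M. Lion, J.-P. Rolin: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. 44 (2000).

\bibitem{Dr98} L. van den Dries: Tame Topology and O-minimal Structures. Cambridge University Press (1998).

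\bibitem{DrMi94} L. van den Dries, C. Miller: On the real exponential field with restricted analytic functions. Israel J. Math. 85 (1994).

\bibitem{Fu60} A. T. Fuller: Relay control systems optimized for various performance criteria. Proceedings of the First IFAC Congress, Moscow (1960).

\bibitem{GrJo10} P. Groeneboom, G. Jongbloed: Generalized continuous isotonic regression. Statist. Probab. Lett. 80 (2010).

\bibitem{Ha59} P. Hartman: On functions representable as a difference of convex functions. Pacific J. Math. 9 (1959).

\bibitem{Ku20} M. von Kurnatowski, J. Schmid, P. Link, R. Zache, L. Morand, T. Kraft, I. Schmidt, A. Stoll: Compensating data shortages in manufacturing with monotonicity knowledge. arXiv:2010.15955.

\bibitem{LiDu14} L. Lin, D. B. Dunson: Bayesian monotone regression using Gaussian process projection. Biometrika 101 (2014).

\bibitem{RoWrDy} T. Robertson, F. T. Wright, R. L. Dykstra: Order Restricted Statistical Inference. Wiley (1988).

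\bibitem{Sa96} G. Savar\'e: On the regularity of the positive part of functions. Nonlinear Anal. 27 (1996).

\bibitem{Sc20} J. Schmid: Approximation, characterization, and continuity of multivariate monotonic regression functions. arXiv:2009.02317.

\bibitem{SpWaWi03} J. Spouge, H. Wan, W. J. Wilbur: Least squares isotonic regression in two dimensions. J. Optim. Theory Appl. 117 (2003).

\bibitem{Su87} H. J. Sussmann: The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case. SIAM J. Control Optim. 25 (1987).

\bibitem{YaBa19} F. Yang, R. F. Barber: Contraction and uniform convergence of isotonic regression. Electron. J. Stat. 13 (2019).

\end{thebibliography}
\end{small}

\end{document}
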